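\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\di}[1]{\langle #1\rangle}
\newcommand{\oA}{\overline A}\newcommand{\oB}{\overline B}
\newcommand{\oD}{\overline D}\newcommand{\oE}{\overline E}
\newcommand{\oL}{\overline L}\newcommand{\oO}{\overline O}
\newcommand{\D}{\Diamond}
\newcommand{\Tall}{\mathcal T}\newcommand{\Tinf}{\mathcal T_\omega}
\newcommand{\Tfin}{\mathcal T_{\rm fin}}
\newcommand{\main}{\mathit{main}}\newcommand{\spi}{\mathit{sp}}
\newcommand{\past}{\mathit{past}}\newcommand{\out}{\mathit{out}}
\newcommand{\tk}{\mathit{take}}\newcommand{\rs}{\mathit{reset}}\newcommand{\pt}{\mathit{put}}
\allowdisplaybreaks

\title{Interval Temporal Logics over Trees:\\ the Decidability Border}
\author{Claude}
\date{Autonomous unpublished manuscript}

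\begin{document}
\maketitle

\begin{abstract}
Halpern and Shoham defined their interval temporal logic HS over time structures that may branch, but its decidable fragments have been classified only over linear orders. We determine which of the 4095 fragments of HS have a decidable satisfiability problem over discrete branching time, that is, over rooted trees of unrestricted degree, with point-intervals excluded. There are exactly seven maximal decidable fragments over all trees, the same seven over trees without leaves, and four over finite trees. Branching moves the border in both directions. The fragment \F{B\oB L\oL}, which is NP-complete over $\mathbb N$, is undecidable over trees. The fragments \F{A\oA E\oE} and \F{\oD}, which are undecidable over $\mathbb N$, are decidable over trees, the former in elementary time.
\end{abstract}

\section{Introduction}

In an interval temporal logic, a formula is true or false of a period of time. The reference formalism is Halpern and Shoham's logic HS~\cite{HS}, which has a modality for each of Allen's relations between two intervals~\cite{Allen}. Since HS is undecidable, much of the research on it has asked which sets of modalities give a decidable logic.

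Over discrete linear time, the answer was completed by Bresolin, Della Monica, Montanari, Sala, and Sciavicco~\cite{fin,sd}, building on~\cite{dark,BSS,MM,MPS}. Up to expressive equivalence,
\emph{(i)} 62 fragments are decidable over finite linear orders, namely those of \F{A\oA B\oB} and \F{A\oA E\oE};
\emph{(ii)} 47 of them remain decidable over $\mathbb N$; and
\emph{(iii)} 44 remain decidable over the class of strongly discrete linear orders.
The two results of~\cite{sd} that closed the last classification are that \F{AE} and \F{A\oE} are undecidable and that \F{B\oB L\oL} is NP-complete.

Halpern and Shoham did not assume that time is linear. They only required each interval to be linear, which allows the computation tree of a nondeterministic system to serve as a time structure. Little is known about fragments in this setting. The closest earlier work is that of Bresolin, Montanari, and Sala~\cite{BMS}, who gave a decision procedure for a branching version of \F{A}. Computation trees also appear in model checking, under the assumption that the labels of an interval are determined by those of its points~\cite{BMMPS}. We make no such assumption.

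We give the full decidability classification over trees (Theorems~\ref{th:main} and~\ref{th:fin}). It differs from the linear one in three ways, illustrated in Table~\ref{tab}:
\emph{(i)} the undecidability of \F{AE} and \F{A\oE} depends on linearity, and the whole of \F{A\oA E\oE} is elementarily decidable over trees;
\emph{(ii)} so does the low complexity of \F{B\oB L\oL}, which is undecidable over trees and non-primitive recursive over finite trees;
\emph{(iii)} the super-interval modality $\di{\oD}$ becomes decidable, and it stays so when either $\di{\oE}$ or $\di{\oL}$ is added, but in no other extension.
Our classification concerns decidability. We do not determine the exact complexity of the decidable fragments.

\begin{table}[h]
\centering\small
\begin{tabular}{l|ll|ll}
 & finite linear~\cite{fin} & $\mathbb N$~\cite{sd} & finite trees & all trees\\\hline
\F{A\oA E\oE} & non-prim.\ rec. & undecidable & elementary & elementary\\
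\F{B\oB L\oL} & NP & NP & non-prim.\ rec. & undecidable\\
\F{AB\oB\oL} & EXPSPACE & EXPSPACE & non-prim.\ rec. & undecidable\\
\F{\oD} & undecidable & undecidable & decidable & decidable
\end{tabular}
\caption{Linear and branching time. The non-primitive recursive cases are decidable.}\label{tab}
\end{table}

Several tools come from the linear case. Faulty counter machines and Dickson's lemma were applied to interval logics in~\cite{MPS}, and the use of cyclic colors to measure lengths goes back to~\cite{MM}. Well-quasi-orders are used on finite trees in a similar spirit in~\cite{FSe}. The new difficulty is that HS cannot prevent two requests from being fulfilled on different branches. This destroys some of the linear encodings, but it also lets a formula run tests on side branches.

\section{HS and its Fragments over Trees}

A \emph{tree} is a partial order $(T,<)$ with a least element, the root, in which the predecessors of each node form a finite chain. We write $|y|$ for the depth of $y$, and we say that $y$ is \emph{below} $x$ if $x<y$. A node may have any number of children. We consider the class $\Tall$ of all trees, the class $\Tinf$ of trees without leaves, and the class $\Tfin$ of finite trees.

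An \emph{interval} is a pair $[x,y]$ with $x<y$. It is determined by its \emph{column} $i=|x|$ and its \emph{row} $y$, so we also write it as $(i,y)$. Its length is $|y|-i$, and a \emph{unit} interval has length 1. Allen's relations from $[x,y]$ to $[x',y']$ are
\[
\begin{array}{lll}
A:\ y=x', & B:\ x=x',\ y'<y, & D:\ x<x',\ y'<y,\\
L:\ y<x', & E:\ x<x',\ y=y', & O:\ x<x'<y<y',
\end{array}
\]
together with their inverses $\oA,\oL,\oB,\oE,\oD,\oO$. Formulas are built from proposition letters with Boolean connectives and modalities $\di X$, and $[X]\psi$ abbreviates $\neg\di X\neg\psi$. A model assigns an arbitrary set of letters to each interval of a tree. The formula $\di X\psi$ holds on an interval if $\psi$ holds on some $X$-related interval. A formula is \emph{satisfiable} over a class of trees if it holds on some interval of a model based on a tree in the class. We call that interval the \emph{initial} one and denote it by $(i_0,y_0)$.

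A \emph{fragment} is given by a nonempty set of modalities. It is decidable over a class if its satisfiability problem is. The usual equations remain valid over trees:
\begin{equation}\label{eq:def}
\begin{array}{lll}
\di Lp\equiv\di A\di Ap, & \di Dp\equiv\di B\di Ep, & \di Op\equiv\di E\di{\oB}p,\\
\di{\oL}p\equiv\di{\oA}\di{\oA}p, & \di{\oD}p\equiv\di{\oB}\di{\oE}p, & \di{\oO}p\equiv\di B\di{\oE}p.
\end{array}
\end{equation}
When comparing or counting fragments, we regard $L$ as present whenever $A$ is, and $\oL$ as present whenever $\oA$ is. Sections~\ref{s:und}--\ref{s:wqo} prove the following theorem. Finite trees are the subject of Section~\ref{s:fin}.

\begin{theorem}\label{th:main}
Over $\Tall$, and likewise over $\Tinf$, a fragment of HS is decidable if and only if it is contained in one of
\[
\F{A\oA E\oE},\quad \F{AB\oB},\quad \F{\oA B\oB},\quad \F{A\oB\,\oL},\quad \F{BL\oL},\quad \F{\oD\,\oE},\quad \F{\oD\,\oL}.
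\]
There are 56 such fragments.
\end{theorem}

\section{Relative Expressive Power and Undecidability}\label{s:und}

This section proves three lemmas.

\begin{lemma}\label{l:net}
\F{B\oB L\oL}, \F{AB\oL}, \F{\oA BL}, and \F{\oA\,\oB L} are undecidable over $\Tall$ and $\Tinf$.
\end{lemma}
\begin{lemma}\label{l:O}
\F{O} is undecidable over $\Tall$, $\Tinf$, and $\Tfin$.
\end{lemma}
\begin{lemma}\label{l:D}
\F{\oD E}, \F{\oD L}, \F{\oD\,\oE\,\oL}, \F{\oA\,\oD}, \F{B\oD}, and \F{\oB\,\oD} are undecidable over $\Tall$, $\Tinf$, and $\Tfin$.
\end{lemma}

They give the negative half of Theorem~\ref{th:main} as follows. A formula of \F{D} or \F{\oO} only inspects the path from the root to $y_0$. Both fragments are undecidable over finite linear orders~\cite{MM,dark,fin}, and hence over our three classes. By~\eqref{eq:def}, a fragment with one of $B,\oB$ and one of $E,\oE$ defines $D$, $O$, or $\oO$, or else it contains $\oB$ and defines $\oD$. Lemmas~\ref{l:O} and~\ref{l:D} therefore show that, over each of the three classes,
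\begin{equation}\label{eq:four}
\text{every decidable fragment is contained in \F{A\oA B\oB}, \F{A\oA E\oE}, \F{\oD\,\oE}, or \F{\oD\,\oL}.}
\end{equation}
Now take a fragment of \F{A\oA B\oB} that is not contained in \F{A\oA}, \F{AB\oB}, or \F{\oA B\oB}. It has $L$, $\oL$, and one of $B,\oB$. If it has $\oA$, Lemma~\ref{l:net} applies. If it has neither $\oA$ nor $B$, it lies in \F{A\oB\,\oL}. Otherwise it is \F{BL\oL}, or it contains \F{AB\oL} or \F{B\oB L\oL}.

The list in~\eqref{eq:four} covers $62+3$ fragments. Lemma~\ref{l:net} removes nine: the six that add $B$, $\oB$, or both to \F{\oA L} or \F{A\oA}, and \F{AB\oL}, \F{AB\oB\oL}, and \F{B\oB L\oL}. This leaves 56.

Over $\Tall$ and $\Tfin$, these 65 fragments are expressively different. The first 62 already differ over finite linear orders~\cite{fin}. None of them defines $\oD$, which is undecidable there. Finally, an equivalence between two of \F{\oD}, \F{\oD\,\oE}, and \F{\oD\,\oL} would make \F{\oD\,\oE\,\oL} decidable by Section~\ref{s:wqo}.

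\subsection{Reset nets}

A \emph{reset net} has finitely many places and transitions. A transition $\delta$ has sets of places $\tk(\delta)$, $\rs(\delta)$, and $\pt(\delta)$, the last disjoint from the other two. Firing $\delta$ removes a token from each place in $\tk(\delta)$, which must have one, empties the places in $\rs(\delta)$, and adds a token to each place in $\pt(\delta)$. Mayr~\cite{Mayr} proved that it is undecidable whether a reset net has an infinite firing sequence from some marking.

Our format is no restriction. A general transition can be split into two or more unit operations, each of which takes a token from a control place, puts one on the next control place, and resets all control places but the latter.

\begin{proof}[Proof of Lemma~\ref{l:net}]
We begin with \F{B\oB L\oL} and \F{AB\oL}. A firing sequence is written along one branch, and a token is represented by a column. The letter $\pi_p$ marks the creation of a token of place $p$, and $f_p$ marks its removal. Let
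\begin{gather*}
G\psi=[L][\oL]\psi,\qquad U=[B]\bot,\qquad \spi=\di Ls,\qquad \mathit{Tok}_p=\di B(U\wedge\pi_p),\\
\mathit{Take}_p=\di L\di{\oL}(\neg\spi\wedge\di Bf_p\wedge\neg\di B\di Bf_p).
\end{gather*}
The truth of $\spi$ depends only on the row, and it passes to ancestors. Define $\mathit{Side}\,\psi$ as $\di{\oB}([B][B]\bot\wedge\neg\spi\wedge\psi)$ in the first fragment and as $\di A(U\wedge\neg\spi\wedge\psi)$ in the second. If $\psi$ depends only on the row, then on a unit interval ending at $y$ either version says that some child of $y$ satisfies $\neg\spi\wedge\psi$. Take the conjunction, over all places $p$, of
\begin{align}
&\di Ls\wedge[L](s\to\di Ls),\label{n1}\\
&[L]\Big(U\wedge\spi\to\bigvee_\delta\Big(\bigwedge_{q\notin\pt(\delta)}\!\neg\pi_q\ \wedge\bigwedge_{q\in\tk(\delta)}\!\mathit{Side}\,\mathit{Take}_q\ \wedge\bigwedge_{q\in\rs(\delta)}\!\mathit{Side}\,\di Lr_q\Big)\Big),\label{n2}\\
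&G(f_p\to\spi\wedge\mathit{Tok}_p\wedge[B]\neg f_p),\label{n3}\\
&G(\neg\spi\wedge\di Lr_p\wedge\mathit{Tok}_p\to\di Bf_p).\label{n4}
\end{align}

Suppose that this formula has a model. By~\eqref{n1}, there is an infinite branch $\beta$ through $y_0$ whose nodes satisfy $\spi$. By~\eqref{n2}, each $y\in\beta$ with $|y|\ge|y_0|+2$ has a transition $\delta(y)$.

Let $p\in\tk(\delta(y))$, and let $y'$ be a child of $y$ satisfying $\neg\spi\wedge\mathit{Take}_p$. Then some $[x,w]$, with $w$ comparable to $y'$, satisfies $\neg\spi$ and has $f_p$ on its longest proper prefix. By~\eqref{n3}, the parent of $w$ satisfies $\spi$. So $w$ and $y'$ are both the first node of a common branch that falsifies $\spi$. Hence $w=y'$, and $[x,y]$ satisfies $f_p$.

Again by~\eqref{n3}, the unit prefix $[x,x^+]$ of $[x,y]$ satisfies $\pi_p$, where $x^+<y$, and different nodes $y$ use different nodes $x$. Either $p\in\pt(\delta(x^+))$ or $|x|\le|y_0|$. If $p$ were reset at some $z$ with $x^+<z<y$, then~\eqref{n4}, applied at a side child of $z$, would place $f_p$ on a proper prefix of $[x,y]$, against~\eqref{n3}. Thus the sequence of the $\delta(y)$ can be fired from the marking with $|y_0|+1$ tokens on every place.

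Conversely, take an infinite firing sequence. Use an infinite path with $s$ on all of its unit intervals. The first unit intervals create the initial tokens, and each later node fires one transition. Put $\pi_p$ on $[x,x^+]$ if a token of $p$ is created at $x^+$, and put $f_p$ on $[x,y]$ if that token is taken or reset at $y$. Attach to each firing node $y$ an infinite side path whose second unit interval carries $r_p$ for all $p\in\rs(\delta(y))$. This is a model over $\Tinf$.

For \F{\oA BL} and \F{\oA\,\oB L}, no side tests are needed, and we follow the linear idea of~\cite{MPS,sd}. Take the conjunction of $\di L\top$, $[L]\di L\top$, the formulas $G(f_p\to\di{\oA}\pi_p)$, the formula
\[
[L]\bigvee_\delta\Big(\bigwedge_{q\notin\pt(\delta)}[\oA]\neg\pi_q\wedge\bigwedge_{q\in\tk(\delta)}\di{\oA}f_q\wedge\bigwedge_{q\in\rs(\delta)}[\oA]r_q\Big),
\]
and the formulas $G(f_p\to[B]\neg(f_p\vee r_p))$ or $G(f_p\vee r_p\to[\oB]\neg f_p)$, respectively. A model has an infinite branch through $y_0$. On it, each node $y$ taking from $p$ has its own $f_p$-interval $[x,y]$, where $x$ puts a token on $p$ or $x\le y_0$, and $p$ is not reset strictly between $x$ and $y$. Conversely, a firing sequence gives a model over $\mathbb N$ in which $f_p$ joins the creation of each token to its consumption.
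\end{proof}

\subsection{The overlap modality}

Here $\D$ and $\Box$ stand for $\di O$ and $[O]$. Thus $(i,y)$ \emph{sees} $(i',y')$ if $i<i'<|y|$ and $y<y'$. The formula $G\psi=\Box\psi\wedge\Box\Box\psi$, on an initial interval of length at least 2, imposes $\psi$ on all $(i,y)$ of length at least 2 with $i>i_0$ and $y>y_0$.

We write a computation along one branch and test it on side branches. To show that there are more instructions of kind $X$ than of kind $Y$, we force a chain of nodes that is longer than the number of $Y$s and no longer than the number of $X$s.

\begin{proof}[Proof of Lemma~\ref{l:O}]
Consider deterministic two-counter machines, started on zero counters, with an accepting and a rejecting state. The machines that accept are recursively inseparable from those that reject. Instructions are edges of the control graph, of kind $\mathit{inc}_c$, $\mathit{dec}_c$, $\mathit{zero}_c$, or $\mathit{skip}$, except for a first instruction $\mathit{start}$ that cannot recur. We assume that there are no self-loops and that the only instruction following a decrement is a $\mathit{skip}$.

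A \emph{test} is a pair $(X,Y)$ of sets of instructions. For each counter $c$, every $\mathit{skip}$ \emph{launches} the test $(\{\mathit{start}\}\cup\mathit{inc}_c,\mathit{dec}_c)$, and every $\mathit{zero}_c$ launches $(\{\mathit{start}\}\cup\mathit{dec}_c,\mathit{inc}_c)$. A test \emph{succeeds} if more $X$-instructions than $Y$-instructions have occurred so far. All tests of the real run succeed. If a maximal path of the control graph is not the run, its first wrong instruction, or the $\mathit{skip}$ after it, launches a test that fails.

We may assume that states record both counts of each test modulo 3. We use letters $w,t$, letters $\delta,m_\delta$ for each instruction $\delta$, and separate letters $p,p',q_0,q_1,q_2$ for each of the four tests. Let $X_j$ be the disjunction of those $\delta\in X$ that bring the $X$-count to $j$, and define $Y_j$ likewise. Indices of $X$, $Y$, and $q$ are taken modulo 3.

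The formula $\varphi$ is the conjunction of $\Box w\wedge\D m_{\mathit{start}}$ with $G$ applied to each of the following:
\begin{align}
&m_\delta\to\Box\delta,\qquad t\to\Box t\wedge\neg p\wedge\neg p',\qquad\text{at most one of $w$, $t$, and the $\delta$s holds},\label{o1}\\
&m_\delta\to\D\textstyle\bigvee\{m_{\delta'}:\delta'\text{ follows $\delta$ and does not reject}\}\quad\text{unless $\delta$ accepts},\label{o2}\\
&m_\delta\to\D(\Box t\wedge\D q_j)\quad\text{if $\delta$ launches the test with $Y$-count $j$},\label{o3}\\
&Y_j\wedge\D q_j\to\D\D q_{j-1},\label{o4}\\
&w\wedge\D t\wedge\D q_j\to\D(X_1\wedge\D p)\wedge\D(X_1\wedge\D p'),\label{o5}\\
&\D t\wedge\D(X_j\wedge\D p\wedge\D p')\to\textstyle\bigwedge_{a\in\{p,p'\}}\D(X_j\wedge\D(X_{j+1}\wedge\D a)).\label{o6}
\end{align}

\emph{If the machine rejects, $\varphi$ has no model.} In a model, \eqref{o2} gives a chain of intervals $J_0,J_1,\ldots$, each seeing the next, where $J_0$ is the initial interval and $J_l$ carries $m_{\delta_l}$. The path $\delta_1\delta_2\cdots$ is infinite or accepts, so it is not the run. We reach a contradiction by showing that any test $(X,Y)$ launched by some $\delta_n$ succeeds.

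Let $z$ be the row of $J_n$, and let $N$ be the number of $Y$-instructions among $\delta_1,\ldots,\delta_n$. By~\eqref{o3}, $J_n$ sees an interval $J$, in a row $z_N>z$, that satisfies $\Box t\wedge\D q_N$. Call the set of columns strictly inside $J_l$ the \emph{block} of $\delta_l$, or of $w$ if $l=0$. In every row $y\ge z_N$, each block carries its letter. By~\eqref{o1}, the blocks for $l\le n$ partition the columns $i_0+1,\ldots,|z|-1$ from left to right.

In rows below $z_N$, every interval of length at least 2 with column at least $|z|$ carries $t$. Indeed, it is seen by $J$ or by the interval of column $|z|$ in the parent row. So among the intervals of length at least 2 in those rows, $X_j$, $p$, and $p'$ occur only in columns less than $|z|$.

We find rows $z_N<z_{N-1}<\cdots<z_0$ such that, in row $z_r$, the first columns of the $w$-block and of the first $r$ $Y$-blocks see $q_r$. For $r=N$, this holds because these columns lie to the left of the column of $J$. Given $z_r$ with $r>0$, apply~\eqref{o4} at the first column of the $r$-th $Y$-block, and let $z_{r-1}$ be the row of the intermediate witness.

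Next we show, by induction on $r\le N$, that there is an $(r+1)$-th $X$-block and that its first column sees $p$ and $p'$ in row $z_r$. For $r=0$, use~\eqref{o5}. For the step, let $i$ be the first column of the $r$-th $X$-block. Then $(i-1,z_r)$ sees $(i,z_{r-1})$, so it satisfies the premise of~\eqref{o6} with $j=r$. We obtain an $X_r$-column that is at least $i$, an $X_{r+1}$-column to its right, and an occurrence of $p$ further right, all less than $|z|$. The same holds for $p'$, which proves the step. For $r=N$, we conclude that the test succeeds.

\emph{If the machine accepts, $\varphi$ has a model.} Take a path $0,1,2,\ldots$ just long enough to hold the intervals $J_l=[l,l+2]$, with $m_{\delta_l}$ on $J_l$ for the $l$-th instruction $\delta_l$ of the run. Column 1 carries $w$, and column $l+1$ carries $\delta_l$.

For each test launched by $\delta_n$, attach a side tree at node $n+2$. In it, the columns from $n+2$ on carry $t$ instead of an instruction. Let $\alpha_s,\beta_s\le n$ be the columns of the $s$-th $X$- and $Y$-instruction. The side tree has a path $z_N<\cdots<z_0<z_{-1}$, with $q_N$ on $(n+2,z_{N-1})$ and $q_r$ on $(\beta_{r+1}+2,z_{r-1})$ for $0\le r<N$. From each $z_r$ with $r\ge0$ start two more paths of three nodes. In the last row of one we put $p$, and in the last row of the other $p'$, both in column $\alpha_{r+1}+1$. This column is defined because the test succeeds.

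Formulas \eqref{o1}--\eqref{o3} are immediate. For~\eqref{o4}, suppose that the column of the $s$-th $Y$-instruction sees the occurrence $q_r$, where $s\equiv r$. Then $s\le N$ and $s\le r+2$, so $s\le r$. The interval $(\beta_s+1,z_{s-1})$ is then the required intermediate witness.

No row of the main path sees $t$, so the premises of \eqref{o5} and~\eqref{o6} hold only in rows $z_r$. The two paths from $z_r$ supply the conclusions. For~\eqref{o6}, note that the $X_j$-interval of the premise lies in some row $z_{r'}$ with $r'<r$, and hence in a column $\alpha_s$ with $s\le r$.

This model is finite. Prolonging each leaf to an infinite path, with $w$, $t$, and the $\delta$s placed by the same rule, gives a model over $\Tinf$.
\end{proof}

\subsection{The super-interval modality}

Here $\D$ and $\Box$ stand for $\di{\oD}$ and $[\oD]$, so $(i,y)$ sees $(i',y')$ if $i'<i$ and $y<y'$. For a letter $b$, let $g_b(y)\le\infty$ be the least column in which $b$ occurs in a row below $y$. Then $(i,y)$ satisfies $\D b$ iff $i>g_b(y)$.

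We use these thresholds as registers. A formula can bound all registers from below on every branch, but it can bound only one of them from above along a chosen branch. We call that one the clock. As is customary with faulty machines (see, e.g., \cite{Sch}), errors in the other registers are detected at the end by a checksum.

\begin{proof}[Proof of Lemma~\ref{l:D}]
We reduce the problem of whether a two-counter machine, started on zero counters, can reach its accepting state with zero counters. Add an \emph{idle} self-loop to every non-accepting state, and let $\iota$ be the one at the initial state.

\emph{Registers.} We use a clock $t$, which advances by 1 at each step, and registers $h_0,\ldots,h_3$. The counters are $c_1=t-h_1$ and $c_2=t-h_2$, and the checksum is $h_0=t+c_1+c_2$. So an instruction $\delta$ should advance $h_l$, for $l\le2$, by an amount $d_l(\delta)\in\{0,1,2\}$, and these three amounts sum to 3. The register $h_3$ starts behind the clock and advances by $d_3(\delta)=2$. Each $\delta$ also has registers $e_\delta,f_\delta$, which delimit the \emph{window} $W_\delta=\{i:e_\delta<i\le f_\delta\}$.

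For each register $v$ and $-1\le j\le3$, take a \emph{register letter} $b_{v,j}$, and put $v(y)=g_{b_{v,-1}}(y)+1$. Writing $\xi$ for the current column, we use ``$\xi>v+j$'' as notation for $\D b_{v,j}$. All comparisons below are Boolean combinations of these formulas. With two more letters, let $\main=\D a\wedge\D a'$.

\emph{The formula.} The operator $G$ is defined for each fragment in the table below. We require
\[
\D^3(\main\wedge\xi=t\wedge\xi=h_0\wedge\xi=h_1\wedge\xi=h_2\wedge\xi\in W_\iota),
\]
and $G(\main\to\psi)$ for each $\psi$ in the following list. Here $b$ ranges over register letters, $l$ over $\{0,1,2\}$, $u$ over $\{t,h_0,h_1,h_2\}$, and $\gamma$ over non-idle instructions.
\begin{align}
&\D b_{v,j+1}\leftrightarrow\D\D b_{v,j},\qquad\neg(\D\D a\wedge\D\D a')\to\neg\D b,\label{d1}\\
&\xi=t\to\xi\ge h_1\wedge\xi\ge h_2\wedge\xi\ge h_3\wedge\text{$\xi$ lies in at most one window},\label{d2}\\
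&\xi=t\wedge\xi\in W_\delta\to\xi=h_c\quad\text{if $\delta$ tests counter $c$ for zero},\label{d3}\\
&\xi=t\wedge\xi\in W_\delta\to\xi\ge h_0\quad\text{if $\delta$ accepts},\label{d4}\\
&\xi\in W_\gamma\wedge\xi<u\to\xi+1\in W_\gamma,\qquad\xi\in W_\gamma\wedge\xi>u\to\xi-1\in W_\gamma,\label{d5}\\
&\xi-3=t\wedge\xi-3\in W_\delta\to\D\D\big(\main\wedge\xi=t\wedge\textstyle\bigvee_{\delta'\text{ follows }\delta}\xi\in W_{\delta'}\big)\quad\text{unless $\delta$ accepts},\label{d6}\\
&\D\D(\main\wedge\xi=h_l\wedge\xi\in W_\gamma)\to\xi\ge h_l+d_l(\gamma)+2,\label{d7}\\
&\D\D\big(\main\wedge\xi=h_l\wedge\textstyle\bigwedge_\gamma\xi\notin W_\gamma\big)\to\xi\ge h_l+3,\qquad\D\D(\main\wedge\xi=h_3)\to\xi\ge h_3+4.\label{d8}
\end{align}
We also add, for every register letter $b$, the entries of the last two columns of this table.
\begin{center}\small
\begin{tabular}{l|l|l|l}
 & $G\psi$ & depth formula & room formula\\\hline
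\F{\oD E} & $\Box\psi\wedge\Box[E]\psi$ & $G(\main\wedge\D b\to[E]\D\D b)$ & none\\
\F{\oD L} & $[L]\psi\wedge[L]\Box\psi$ & $G(b\to\di L\D^5r\wedge[L][L]\neg\D^5r)\wedge G(\main\to\neg\D r)$ & none\\
\F{\oD\,\oE\,\oL} & $\Box\psi$ & $G(\main\wedge\di{\oE}\D b\to\D\D b)$ & $R(\di{\oL}w)$\\
\F{\oA\,\oD} & $\Box\psi$ & $\mathit{Col}\wedge\bigwedge_jG(\main\wedge\D(b\wedge C_j)\wedge\neg C_{j+1}\to\D\D b)$ & $R(\di{\oL}w)$\\
\F{B\oD} & $\Box\psi$ & $G(b\to\di B\neg\main)$ & $R(\di B([B]\bot\wedge w))$\\
\F{\oB\,\oD} & $\Box\psi\wedge[\oB]\psi$ & $G(\main\wedge\D b\to\di{\oB}\D b)$ & $[\oB](\main\to\bigwedge_b\D b)$
\end{tabular}
\end{center}
In the table, $R(V)=\D\D V\wedge\Box(\D V\to V)\wedge\Box(V\wedge\main\to\bigwedge_b\D b)$, and $C_j=\di{\oA}\kappa_j$ with $j$ taken modulo 3. The formula $\mathit{Col}$ is $\chi\wedge[\oA]\chi\wedge[\oA][\oA]\chi$, where $\chi$ is
\[
\neg\D s\ \wedge\ (\di{\oA}\top\to\text{exactly one $C_j$ holds})\ \wedge\ \bigwedge_{j\ne j'}\big(\di{\oA}^3\top\wedge C_j\to\di{\oA}(s\wedge C_{j'})\big).
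\]

\emph{The comparisons have their intended meaning.} Fix a model. The \emph{zone} consists of the intervals whose row is at least three levels below $y_0$. In the last four cases, we also require the column to be at most $n$, where $n=i_0$ for \F{\oB\,\oD} and $n=i_0-1$ otherwise. In each case, $G\psi$ imposes $\psi$ throughout the zone.

Call a row \emph{main} if one of its intervals in the zone satisfies $\main$. Let $y$ be a main row and $g=g_b(y)$. The first interval of the row that satisfies $\main$ falsifies $\D\D a\wedge\D\D a'$. So, by~\eqref{d1}, $\main$ holds from column $g$ on. We claim that
\begin{equation}\label{eq:deep}
\text{every $(i,y)$ in the zone with $i\ge g+2$ satisfies $\D\D b$.}
\end{equation}
For \F{\oD E}, \F{\oD\,\oE\,\oL}, and \F{\oB\,\oD}, apply the depth formula at $(i-1,y)$, $(i,y)$, and $(i-1,y)$, respectively. In the other cases, let $b$ hold on $(g,y')$ with $y'>y$. The claim is clear if $y'$ is not a child of $y$.
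\begin{itemize}
\item \F{B\oD}: some proper prefix $(g,y'')$ of $(g,y')$ falsifies $\main$. Since $(g,y)$ and its prefixes satisfy $\main$, we have $y<y''<y'$.
\item \F{\oD L}: $\D^5r$ holds below $y'$ in a column at most $|y'|+2$. If $y'$ were a child of $y$, then $r$ would occur below $y$ in a column at most $|y|-2$. The interval $(|y|-1,y)$ would then satisfy $\main\wedge\D r$.
\item \F{\oA\,\oD}: the formula $\mathit{Col}$ gives each column $1,\ldots,i_0$ a unique color $C_j$, the same in all rows below $y_0$. The $s$-intervals that it requests contain no interval strictly inside them, so their length is at most 2. Hence columns $g+1$ and $g+2$ have different colors. The depth formula applies to one of them.
\end{itemize}
By \eqref{d1} and~\eqref{eq:deep}, an interval $(i,y)$ of the zone in a main row satisfies $\D b_{v,j}$ iff $i>v(y)+j$.

Moreover, in the last four cases every register satisfies $v(y)+3<n$ in every main row $y$. For \F{\oB\,\oD}, this is the room formula itself. Otherwise, $R(V)$ makes $V$ true in column $i_0-1$ of some row below $y_0$, and hence of all such rows, because $V$ does not depend on the row there.

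\emph{A model yields a run.} The first conjunct and~\eqref{d6} give main rows $z_0<z_1<\cdots$ and a path $\iota=\delta_0,\delta_1,\ldots$ of instructions. With $t_j=t(z_j)$, they satisfy
\[
t_j\in W_{\delta_j}\text{ in row }z_j,\qquad t_{j+1}\le t_j+1,\qquad|z_j|\ge t_0+2j+7.
\]
The interval $(t_j+3,z_j)$ is in the zone, by the last inequality in the first two cases and by the room formula in the others. So the sequence stops only at an accepting instruction.

For $l\le3$, let $\nu_l(j)=h_l(z_0)+d_l(\delta_1)+\cdots+d_l(\delta_j)$ be the error-free value of $h_l$. Then $\nu_l(j)\le t_0+2j$. We claim that
\begin{equation}\label{eq:err}
h_l(z_{j+1})\ \ge\ \min\{h_l(z_j)+d_l(\delta_{j+1}),\ \nu_l(j+1)+1\}.
\end{equation}
Suppose that $h=h_l(z_{j+1})\le\nu_l(j+1)$. As before, $(h+2,z_j)$ is in the zone. If $l\le2$, then \eqref{d2} and~\eqref{d5} show that $h$ lies in a non-idle window $W_\gamma$ of row $z_{j+1}$ iff $\gamma=\delta_{j+1}$. Now \eqref{d7} or~\eqref{d8} at $(h+2,z_j)$ proves the claim.

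Thus $h_l(z_j)\ge\nu_l(j)$ for all $j$, and once this inequality is strict it stays strict. From $h_3(z_0)+2j\le h_3(z_j)\le t_j\le t_0+j$, we see that the sequence stops, say at $j=m$. By \eqref{d2} and~\eqref{d4},
\[
3(t_0+m)=\sum_{l\le2}\nu_l(m)\le\sum_{l\le2}h_l(z_m)\le3t_m\le3(t_0+m).
\]
Hence $t_j=t_0+j$ and $h_l(z_j)=\nu_l(j)$ for all $j$ and all $l\le2$. By \eqref{d2} and~\eqref{d3}, the counters are nonnegative and the zero tests are correct. We have an accepting run that ends with zero counters.

\emph{A run yields a model.} Take such a run $\delta_0,\ldots,\delta_m$ with $\delta_0=\delta_1=\iota$. At step $j$, set $t=K+j$ and $h_3=K-m+2j$ for a large $K$, and give $h_0,h_1,h_2$ their intended values. Only the window of $\delta_j$ is nonempty. It is $\{t\}$ if $\delta_j$ is idle, and it extends from $\min(h_1,h_2)$ to $h_0$ otherwise. An empty window has both registers equal to its last right end, or to 2 before its first use.

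Insert enough idle steps before each non-idle one for $\min(h_1,h_2)$ to pass the right ends of all earlier non-idle windows. Then all registers are nondecreasing in $j$. Let $i_0$ exceed all their values by at least 10.

Take a path from the root to a node $y_0$ of depth $i_0+1$, and continue it with two consecutive rows for each step. From each of these rows $y$, start a separate path of ten nodes for each of $a$, $a'$, and the register letters. Put the letter in the third row of its path, in column $0$ for $a,a'$ and in column $v+j$ for $b_{v,j}$. Put $r$ in the tenth row, in column $|y|-1$. Let $\kappa_j$ hold on the intervals whose row has depth $j$ modulo 3, $s$ on those of length at most 2, and $w$ on the unit intervals of column at least $i_0-4$.

Below $y_0$, the formula $\main$ holds exactly in the nonzero columns of the rows representing steps, and there the comparisons have their intended meaning. From a row of step $j$, the operator $\D\D$ reaches a row of step $j+1$ and no row of step $j$. This gives~\eqref{d6} and, since registers are nondecreasing, \eqref{d7} and~\eqref{d8}. The other formulas hold by construction. In particular, on a side path $\D^5r$ holds below the third node only on the interval between the fourth and fifth nodes. The model is finite, and prolonging its leaves gives a model over $\Tinf$.
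\end{proof}

\section{Decidability through Monadic Second-Order Logic}\label{s:mso}

Fix one of the three classes of trees and a formula $\varphi$. Let $\Phi$ consist of $\top$ and the subformulas of $\varphi$, and let $k=|\Phi|$. A \emph{type} is a subset of $\Phi$ that contains $\top$ and respects the Boolean connectives. Conditions on modal formulas in types always refer to formulas of $\Phi$. To build a model, it suffices to assign types to intervals so that $\di X\psi$ is in the type of an interval iff $\psi$ is in the type of an $X$-related one.

By the L\"owenheim--Skolem theorem, we need only consider countable trees. By Rabin's theorem~\cite{Rabin}, satisfiability of monadic second-order (MSO) sentences over the countable trees of each of our classes is decidable. MSO cannot quantify over a labeling of all intervals, but it can quantify over the labeling of one row or of the intervals with one left endpoint.

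\begin{lemma}\label{l:AE}
\F{A\oA E\oE} is decidable in elementary time over each of the three classes.
\end{lemma}
\begin{proof}
Label each node $y$ with sets $\mathit{in}(y),\out(y)\subseteq\Phi$. These stand for the formulas true on some interval ending, respectively starting, at $y$. A \emph{row labeling} for $y$ is a map $f$ from the nodes $x<y$ to types such that
\begin{itemize}
\item $\di E\psi\in f(x)$ iff $\psi\in f(x')$ for some $x'>x$, and $\di{\oE}\psi\in f(x)$ iff $\psi\in f(x')$ for some $x'<x$;
\item $\di A\psi\in f(x)$ iff $\psi\in\out(y)$, and $\di{\oA}\psi\in f(x)$ iff $\psi\in\mathit{in}(x)$;
\item $f(x)\subseteq\out(x)$ and $\bigcup_xf(x)=\mathit{in}(y)$.
\end{itemize}
Consider the MSO sentence saying that $\varphi$ is in some $\out(x)$, that every node has a row labeling, and that for each $\psi\in\out(x)$ some $y>x$ has a row labeling $f$ with $\psi\in f(x)$. Every model of $\varphi$ gives a model of this sentence.

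Conversely, let $T$ satisfy it. Different witnesses may need different labelings of the same row, so we provide all of them. Form the tree of sequences $(x_0,f_0)\cdots(x_m,f_m)$, where $x_0\cdots x_m$ is a path from the root of $T$ and $f_j$ is a row labeling for $x_j$. The interval of column $i$ ending at this sequence receives the type $f_m(x_i)$. The conditions for $E$, $\oE$, and $\oA$ hold within single row labelings. The condition for $A$ holds because every sequence ending at $x$ extends to every row labeling of every $y>x$. The new tree is finite, or has no leaves, if the same is true of $T$.

The sentence has at most exponential size and a fixed number of quantifier alternations. Its translation into a tree automaton therefore takes elementary time.
\end{proof}

For the $B$-modalities we label the intervals with a common left endpoint instead. The modality $\di{\oL}$ is then the obstacle, since unboundedly many branches may compete for witnesses with the same left endpoint.

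Given a model, let $\past(y)$ be the set of formulas of $\Phi$ true on some interval $[x',y']$ with $y'\le y$. Whenever a formula enters $\past$ at $y$, select an interval $[x,y]$ satisfying it and call it an \emph{anchor}. A branch contains at most $k$ anchors. The \emph{track} of $x$ is the union of the paths from $x$ to $y$, over all anchors $[x,y]$. The model has \emph{width} at most $N$ if, for some choice of anchors, no node lies on more than $N$ tracks.

\begin{lemma}\label{l:width}
Over each of the three classes, \F{AB\oB} is decidable. So is every fragment of \F{AB\oB\oL} in which each satisfiable $\varphi$ has a countable model, in the same class, of width at most a computable function of $\varphi$.
\end{lemma}
\begin{proof}
Guess labels $\out$ and $\past$, with $\past$ increasing along branches and $\varphi$ in some $\out(x)$. A \emph{column labeling} for $x$ is a map $f$ from the nodes $y>x$ to types such that
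\begin{itemize}
\item $\di B\psi\in f(y)$ iff $\psi\in f(y')$ for some $y'<y$, and $\di{\oB}\psi\in f(y)$ iff $\psi\in f(y')$ for some $y'>y$;
\item $\di A\psi\in f(y)$ iff $\psi\in\out(y)$, and $\di L\psi\in f(y)$ iff $\psi\in\out(y')$ for some $y'>y$;
\item $\di{\oL}\psi\in f(y)$ iff $\psi\in\past(x')$ for some $x'<x$;
\item $f(y)\subseteq\past(y)$ and $\bigcup_yf(y)=\out(x)$.
\end{itemize}
For \F{AB\oB}, ignore $\past$ and state in MSO that every node has a column labeling.

If the width is at most $N$, the tracks can be colored with $N$ colors so that tracks of the same color are disjoint. To see this, color them in order of the depth of their tops: an earlier track that meets the track of $x$ contains $x$. So finitely many set variables can encode all tracks, their tops, and the type of $[x,y]$ at each node $y>x$ of the track of $x$.

State that each $x$ has a column labeling agreeing with every track whose top is $x$, and that each $\psi\in\past(y)$ occurs in a type recorded at some $y'\le y$. A model of width at most $N$ satisfies this sentence. Conversely, choosing one such labeling for each $x$ gives a model of $\varphi$.
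\end{proof}

\begin{lemma}\label{l:BLL}
\F{BL\oL} is decidable over each of the three classes.
\end{lemma}
\begin{proof}
We prune a countable model to one of bounded width. Fix its anchors. A \emph{subtree} is a set of nodes closed under ancestors, and its width is computed from the anchors that end in it. Width is subadditive under unions.

Let $\lambda(y)$ be the set of formulas of $\Phi$ true on some interval starting below $y$. It decreases along branches. A subtree \emph{serves} $y$ if it contains such an interval for every formula of $\lambda(y)$. A subtree that serves all of its nodes preserves all types, because $B$ and $\oL$ only look at ancestors. It has no leaves if the original tree has none, because $\top\in\Phi$.

Put $N_0=k$ and $N_l=k+(k+1)kN_{l-1}$. By induction on $l=|\lambda(y)|$, we build a subtree $T_y$ of width at most $N_l$ that contains $y$, consists of nodes comparable with $y$, and serves all of its nodes $z\ge y$. For $y\le w$, let $T_{y,w}$ be the union of the $T_z$, where $z$ ranges over the last nodes with each value of $\lambda$ on the path from $y$ to $w$. It contains $w$ and serves all of its nodes from $y$ on. So $T_{\mathit{root},y_0}$ will be a model of width at most $(k+1)N_k$, and Lemma~\ref{l:width} will apply.

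For $l=0$, take the path to $y$. For $l>0$, let $C=\{z\ge y:\lambda(z)=\lambda(y)\}$ and $M=kN_{l-1}$. Given $z\in C$ and $\psi\in\lambda(y)$, choose a witness $[x,w]$ for $\psi$ with $x>z$. If $w\in C$, let $P(z,\psi)$ be the path to $w$. Otherwise let it be $T_{z',w}$, where $z'$ is the first node outside $C$ on the path from $z$ to $w$. Its width is at most $M$. Call its last node in $C$ its \emph{foot}.

If $C$ has a maximal node $z$, take $T_y=\bigcup_\psi P(z,\psi)$.

Otherwise, let $\psi_0,\psi_1,\ldots$ enumerate $\lambda(y)$ cyclically. Put $z_0=y$ and $P_j=P(z_j,\psi_j)$, and let $z_{j+1}\in C$ be a child of the foot of $P_j$. The $z_j$ determine an infinite branch $\beta$. Let $X_j$ be the set of nodes of $\beta$ that start an anchor ending in $P_j\setminus\beta$. Their tracks in $P_j$ all contain its foot, so $|X_j|\le M$.

By the infinite sunflower lemma, for each $\psi$ there are a set $K_\psi$ and infinitely many $j$ with $\psi_j=\psi$ whose sets $X_j$ pairwise intersect in $K_\psi$. Among these $j$, only finitely many sets $X_j\setminus K_\psi$ meet any given finite prefix of $\beta$. We can therefore select indices, infinitely many for each $\psi$, such that each selected $X_j\setminus K_{\psi_j}$ lies below the foot of the previously selected index.

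Let $T_y$ be the union of $\beta$ and the selected $P_j$. It serves its nodes from $y$ on. A node outside $\beta$ lies on at most $M$ tracks. A node of $\beta$ lies on at most $k$ tracks of anchors within $\beta$, at most $kM$ tracks with tops in the sets $K_\psi$, and at most $M$ others. The total is at most $N_l$.
\end{proof}

\begin{lemma}\label{l:ABL}
\F{A\oB\,\oL} is decidable over each of the three classes.
\end{lemma}
\begin{proof}
Eliminate $\di L$ and fix a countable model. We unfold it so that a bounded reserve of columns supplies all anchors.

The \emph{state} of $[x,y]$ is the pair $\sigma=(\mu,S)$, where $\mu$ is the set of its $\di{\oL}$-formulas and $S$ is the set of formulas of $\Phi$ true on some $[x,y']$ with $y'>y$. Write $(\mu',S')\le(\mu,S)$ if $\mu'=\mu$ and $S'\subseteq S$. The \emph{outcome} of an interval is its type together with its state. There are at most $Q=4^k$ outcomes. The \emph{originals} at $y$ are the nodes $x<y$, each with the state of $[x,y]$.

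Each node $v$ of the new tree lies over an old node $y$ of the same depth. Each column at $v$ has the outcome of some old interval ending at $y$, and it is either \emph{reserved} or \emph{free}. A \emph{move} from $v$ chooses a child $y'$ of $y$. Every column, in state $\sigma$ say, \emph{follows} an original $x$ whose state is at most $\sigma$, which means that it receives the outcome of $[x,y']$. A new reserved column receives the outcome of $[y,y']$. Finally, any columns may be freed, and they stay free.

Call $\sigma=(\mu,S)$ \emph{full} if at least $Q^{|S|+k-|\past(y)|}$ reserved columns have state $\sigma$. Call it \emph{covered} if it is at most some full state. A move is \emph{legal} if
\begin{enumerate}
\item[(a)] afterwards, each uncovered state has at least as many reserved columns as originals;
\item[(b)] afterwards, each state has at most $Q^{2k}+1$ reserved columns;
\item[(c)] each formula of $\past(y')\setminus\past(y)$ is in the new type of a column that was not free before the move.
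\end{enumerate}
The new tree consists of all sequences of legal moves from the root.

\emph{There is a legal move to each child $y'$.} By (a), each original in an uncovered state can be followed by its own reserved column of that state. Say that a full state $\sigma$ \emph{persists} if $\past(y')=\past(y)$ and some original has state $\sigma$ at both $y$ and $y'$. In that case, all reserved columns of state $\sigma$ follow such an original.

Otherwise we \emph{split} $\sigma$: its reserved columns are divided evenly among the outcomes at $y'$ of the originals whose state at $y$ is at most $\sigma$. For each of these outcomes, the exponent in the definition of fullness has dropped, so all resulting states are full. Any remaining column follows an original of its own state.

In both cases, an original that was in a covered state is again in a covered state. Every other original, including the new one, has its own reserved column. This gives (a). If $\past$ changes, all full states are split, so every type of row $y'$ is taken by a reserved column. This gives (c). Freeing the surplus gives (b).

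\emph{If a column $c$ has state $\sigma=(\mu,S)$ and $\psi\in S$, then some nonempty sequence of legal moves puts $\psi$ in its type.} We use induction on $|S|$. Call $c$ \emph{spare} if it is free or if (a) holds without counting it. A spare column can be freed while it follows an original of its state to a witness for $\psi$. So assume that $c$ is never spare in what follows. In particular, as long as $c$ is in state $\sigma$, no state strictly greater than $\sigma$ is full.

Choose an original $o$ in state $\sigma$, and use the moves above along a path to its witness for $\psi$. We can let $c$ follow $o$ if $\sigma$ is uncovered, if $\sigma$ is split, or if $\sigma$ persists and $o$ stays in it. Then $\psi$ is reached, or the induction hypothesis applies, or we continue in state $\sigma$. In the remaining case, $\sigma$ persists but $o$ leaves it. Then $c$ stays in $\sigma$, and we restart with another original.

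Suppose that we restart infinitely often. From the first restart on, $\sigma$ is full. After the last change of $\past$, it persists at every move. From then on, no original enters $\sigma$. It cannot come from a covered state, since no state greater than $\sigma$ is full. If it is new or comes from an uncovered state, it brings a further reserved column to $\sigma$ and makes $c$ spare. So the finite number of originals in state $\sigma$ never increases and drops at each restart, a contradiction.

\emph{The types define a model.} All later types of a column in state $(\mu,S)$ are contained in $S$, and every member of $S$ occurs in one of them. This gives the condition for $\di{\oB}$. The condition for $\di A$ follows, because there is a move to every child. By (c), a node over $y$ has the same $\past$ as $y$. Since $\mu$ is constant in each column, the condition for $\di{\oL}$ holds too.

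Choose the anchors according to (c). By (b), the width is at most $Q(Q^{2k}+1)+2$. The new tree is countable and belongs to the same class as the old one, so Lemma~\ref{l:width} applies.
\end{proof}

\section{Decidability through Well-Quasi-Orders}\label{s:wqo}

For $m,m'\in\mathbb N^d$, write $m\preceq_hm'$ if each coordinate satisfies $m_i=m'_i$ or $h<m_i\le m'_i$. By Dickson's lemma, this is a well-quasi-order. We use the standard saturation argument~\cite{FS} in the following form.

\begin{lemma}\label{l:sat}
Let $\Gamma$ be a monotone operator on subsets of $\mathbb N^d$ that effectively preserves definability in Presburger arithmetic. If its least fixed point is upward closed for a given $\preceq_h$, then a Presburger definition of that fixed point is computable.
\end{lemma}
\begin{proof}
Let $U_0=\emptyset$, and let $U_{j+1}$ be the upward closure of $U_j\cup\Gamma(U_j)$. All $U_j$ are contained in the least fixed point. The sequence stabilizes, and we can detect when it does. At that point $\Gamma(U_j)\subseteq U_j$, so $U_j$ is the least fixed point.
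\end{proof}

\begin{lemma}\label{l:ABB}
\F{\oA B\oB} is decidable over each of the three classes.
\end{lemma}
\begin{proof}
Eliminate $\di{\oL}$. A type $\tau'$ is a \emph{successor} of $\tau$ if they have the same $\di{\oA}$-formulas, $\di B\psi\in\tau'$ iff $\tau$ contains $\psi$ or $\di B\psi$, and $\di{\oB}\psi\in\tau$ whenever $\tau'$ contains $\psi$ or $\di{\oB}\psi$.

A \emph{profile} is a finite nonempty multiset of types, intended as the types of one row. A \emph{passive step} from a profile $m$ replaces each element by a successor. A \emph{step} does the same and adds a type $\nu$ without $\di B$-formulas, such that $\di{\oA}\psi\in\nu$ iff $\psi$ occurs in $m$. A \emph{request} is a formula $\di{\oB}\psi$ in an element of $m$. A step of either kind \emph{answers} it if the successor of that element contains $\psi$ or $\di{\oB}\psi$.

Let $\Pi$ be the set of profiles $m$ with the following property. Some tree of the class admits, for each element $\tau$ of $m$, a labeling by types that has $\tau$ at the root, passes to successors along edges, and has $\psi$ below every occurrence of $\di{\oB}\psi$. Membership in $\Pi$ depends only on which types occur in $m$, and it is decidable by Rabin's theorem.

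Let $U$ be the least set that contains the members of $\Pi$ in which $\varphi$ occurs, and that contains $m$ whenever there is a step from $m$ into $U$ such that each request of $m$ is answered by this step or by a passive step into $\Pi$. The set $U$ is upward closed for $\preceq_0$, since an additional element can copy an equal one. So it is computable by Lemma~\ref{l:sat}.

We claim that $\varphi$ is satisfiable iff $U$ contains a singleton $\{\nu\}$ without $\di B$- or $\di{\oA}$-formulas. Given a model, take steps along the path to $y_0$ and passive steps to the other children of its nodes. Conversely, a derivation of $\{\nu\}\in U$ gives a finite path with side trees. It assigns types to the intervals whose first edge lies on this path. These intervals are closed under $\oA$, $B$, and $\oB$, and their types satisfy the modal conditions. All other intervals may be labeled arbitrarily.
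\end{proof}

It remains to treat $\oD$ together with $X\in\{\oE,\oL\}$. Both modalities look only at smaller columns. A \emph{cell} is a triple $(P,S,\tau)$, where $P,S\subseteq\Phi$ and $\tau$ is a type, such that $\di X\psi\in\tau$ iff $\psi\in P$, and $\di{\oD}\psi\in\tau$ iff $\psi\in S$. A \emph{word} is a sequence $u=(P_i,S_i,\tau_i)_{i<|u|}$ of cells in which $P_i$ and $S_i$ are nondecreasing. For $X=\oE$, we also require $P_i=\bigcup_{j<i}\tau_j$. Each row of a model gives a word, with $P_i$ and $S_i$ the sets of formulas true on some $X$-related and some $\oD$-related interval.

A word $v$ with $|v|\ge|u|$ \emph{fits} $u$ if $S^v_i\subseteq S^u_i$ for all $i<|u|$ and $\tau^v_j\subseteq S^u_i$ for all $j<i<|u|$. For $X=\oL$, we also require $P^v_i=P^u_i$ for $i<|u|$. Fitting is transitive. A \emph{request} of $u$ is a pair $(\psi,i)$, where $i$ is the least index with $\psi\in S_i$. An \emph{answer} to it is a word $v$ of length $|u|$ that fits $u$ and has $\psi\in\tau^v_{i-1}$. Over $\Tinf$, every word has one more request, answered by any fitting word of the same length.

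The set of \emph{good} words is the fixed point of the condition ``every request has a good answer''. We take the least fixed point over $\Tfin$ and the greatest otherwise. Goodness depends only on the \emph{shape} of a word, which is $(S_i)_i$ for $X=\oE$ and $(P_i,S_i)_i$ for $X=\oL$.

Prefixes of good words are good. So are the rows of any model, since truncated rows of descendants provide answers. Conversely, suppose that a good word $u$ is placed in a row $y$ of depth $|u|$. Unfolding its answers gives a tree below $y$, of the required class, in which the sets $S$ are correct in all columns less than $|u|$. Larger columns do not affect these intervals and may be labeled arbitrarily.

\begin{lemma}\label{l:DL}
\F{\oD\,\oL} is decidable over each of the three classes.
\end{lemma}
\begin{proof}
A shape is determined by the number of occurrences of each pair $(P,S)$, so we regard it as a vector. We first show that long constant stretches can be made longer.

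Call an index $e$ \emph{safe} in $u$ if more than $|S_e|$ indices $j<e$ have $P_j=P_e$. Let $u^e$ be $u$ with cell $e$ doubled. Suppose that $e$ is safe in $u$ and that $v$ fits $u$. Then $v^{e-1}$ fits $u^e$. Indeed, $P_{e-1}=P_e$, and the extra copy of cell $e-1$ of $v$ has both its $S$ and its $\tau$ contained in $S^u_e$. If $v$ answers a request of $u$, then $v^{e-1}$ answers the corresponding request of $u^e$.

Moreover, the shape of $v^{e-1}$ arises from that of $v$ by doubling a safe index. If $S^v_{e-1}=S^v_e$, take $e$, which is safe because $S^v_e\subseteq S^u_e$. Otherwise $|S^v_{e-1}|<|S^u_e|$, and $e-1$ is safe. By induction over $\Tfin$, and by coinduction otherwise, doubling a safe index preserves goodness. The last index of a constant stretch of length greater than $k+1$ is safe. So the good shapes are upward closed for $\preceq_{k+1}$.

The existence of an answer with a given shape is a Presburger condition, because its types can be chosen independently at each index. Over $\Tfin$, Lemma~\ref{l:sat} now computes the good shapes. For the other classes, observe that the shape of an answer to $u$ is pointwise at most that of $u$, and that this order is well founded. So the greatest fixed point is also the least set $U$ that contains a shape $u$ whenever each request of $u$ has an answer with shape in $U\cup\{u\}$. Lemma~\ref{l:sat} applies again.

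It remains to build the path to $y_0$. A \emph{configuration} $(u,P,P')$ consists of the shape of the row at depth $j=|u|$ and the sets $P$ of columns $j$ and $j+1$. It leads to
\[
\Big(\text{shape of }v,\ P',\ P'\cup\bigcup_i\tau^v_i\Big)
\]
whenever $v$ is a good word of length $j+1$ that fits $u$ and has $P^v_j=P$. The formula $\varphi$ is satisfiable iff a configuration with $\varphi\in P'$ is reachable from $(\varepsilon,\emptyset,\emptyset)$. In one direction, read off the rows on the path to $y_0$. In the other, lay the words along a path and unfold the answers of each word below its node.

Doubling a cell of $v$ changes neither its last set $P$ nor its set of types. By the argument above, the configurations from which the target is reachable are therefore upward closed in $u$. They form a least fixed point, and the step relation is Presburger. Encoding $P$ and $P'$ by coordinates in $\{0,1\}$, we conclude by Lemma~\ref{l:sat}.
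\end{proof}

\begin{lemma}\label{l:DE}
\F{\oD\,\oE} is decidable over each of the three classes.
\end{lemma}
\begin{proof}
The formula $\varphi$ is satisfiable iff some good word has $\varphi$ in its last type. For each length, goodness is a fixed point on a finite set. So it suffices to compute a bound on the length $n$ of a shortest such word $u$.

For each good shape and each of its requests $\rho=(\psi,i)$, choose a good answer $v'$ of pointwise minimal shape. If a good word $v''$ of the same length fits $v'$ and still has the request $\rho$, then it has the shape of $v'$. Otherwise a good answer of $v''$ to $\rho$ would contradict minimality. Over $\Tfin$, the word $v'$ itself does not have the request $\rho$. If it did, repeatedly taking answers from earlier stages of the least fixed point would give an answer without $\rho$, of smaller shape. So over $\Tfin$ the chosen answers strictly decrease the shape.

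Fix $c\le n-2$ and put $d=n-c$. Call a request $(\psi,i)$ \emph{high} if $i\ge c+2$. Along a chain of answers, the index at which a formula is requested can only increase. Along a chain of chosen answers to high requests, with distinct shapes, some high request is lost at least every two steps. Such a chain has length at most $2kd+1$. Hence at most $f(d)=(k+1)^{2kd+2}$ words are reachable from a given word through chosen answers to high requests. Let $Y_c$ be the set of words so reachable from $u$, including $u$. These sets grow as $c$ decreases.

Call $c$ \emph{critical} for a word if $\tau_c\not\subseteq P_c$ or $S_{c+1}\ne S_c$. A word has at most $2k$ critical indices. We claim that $c$ is critical for some member of $Y_c$.

Suppose not, and let $v^-$ be $v\in Y_c$ with cell $c$ deleted. This is again a word. If $v'$ is the chosen answer to a high request of $v$, then $(v')^-$ answers the corresponding request of $v^-$. No request of $v$ has index $c+1$. For each remaining request, take a good answer for $v$ and delete its \emph{last} cell. The result is good, and it fits $v^-$ because $S^{v^-}_j\supseteq S^v_j$. So all words $v^-$ are good, by induction on shapes over $\Tfin$ and by coinduction otherwise. Then $u^-$ contradicts the choice of $u$.

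The claim gives $2k|Y_c|\ge d-1$. Let $M_d$ be the multiset of the numbers $|S^v_{c+1}|$, for $v\in Y_c$. Then $M_2$ is a singleton with value at most $k$. In passing from $M_{d-1}$ to $M_d$, a word with no request of index $c+2$ keeps its number. For every other word, its number is replaced by at most $f(d)$ strictly smaller ones, namely its own new number and those of the words newly reachable from it.

Consider all finite sequences $M_2,M_3,\ldots$ of multisets over $\{0,\ldots,k\}$ that start with a singleton, evolve by such replacements, and satisfy $2k|M_d|\ge d-1$. They form a finitely branching tree whose levels are computable from $k$. An infinite branch would be eventually constant, since the multiset order is well founded, and this contradicts the inequality. By K\"onig's lemma the tree is finite. Its height is computable and bounds $n-2$.
\end{proof}

Lemmas~\ref{l:AE}--\ref{l:ABL} and~\ref{l:ABB}--\ref{l:DE} cover the seven fragments, which completes the proof of Theorem~\ref{th:main}.

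\section{Decidability and Complexity over Finite Trees}\label{s:fin}

The reductions of Lemma~\ref{l:net} need an infinite branch. Over finite trees, the nine fragments that they exclude become decidable.

\begin{theorem}\label{th:fin}
Over $\Tfin$, a fragment of HS is decidable if and only if it is contained in \F{A\oA B\oB}, \F{A\oA E\oE}, \F{\oD\,\oE}, or \F{\oD\,\oL}. There are 65 such fragments. The satisfiability problem for \F{B\oB L\oL} over $\Tfin$ is not primitive recursive.
\end{theorem}
\begin{proof}
By~\eqref{eq:four} and Lemmas~\ref{l:AE}, \ref{l:DL}, and~\ref{l:DE}, the classification lacks only the decidability of \F{A\oA B\oB}. Eliminate $\di L$ and $\di{\oL}$. Replace $\varphi$ by $\varphi\vee\di{\oB}\varphi\vee\di A\varphi\vee\di A\di A\varphi$, so that it may be evaluated on a unit interval starting at the root. Add $\di{\oB}\psi$ to $\Phi$ for each $\di A\psi\in\Phi$.

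We use the profiles and steps of Lemma~\ref{l:ABB}, with two additions. First, if the new type $\nu$ of a step from $m$ contains $\psi$ or $\di{\oB}\psi$, where $\di A\psi\in\Phi$, then every element of $m$ must contain $\di A\psi$. Second, each $\di A\psi$ occurring in $m$ is a request, answered by the steps whose $\nu$ contains $\psi$ or $\di{\oB}\psi$.

Let $U$ be the least set containing every profile all of whose requests are answered by steps into $U$. By induction on height, the profile of every non-root node of a finite model is in $U$. Conversely, a derivation of $\{\nu\}\in U$, where $\nu$ has no $\di B$- or $\di{\oA}$-formulas, unfolds into a finite model whose first unit interval has type $\nu$. So $\varphi$ is satisfiable iff it belongs to such a $\nu$. As before, $U$ is upward closed for $\preceq_0$, and Lemma~\ref{l:sat} computes it.

For the lower bound, take a reset net with control places, as in Section~\ref{s:und}. Deciding whether a firing sequence leads from a single token on the control place $q_0$ to a token on another control place $q_f$ is not primitive recursive~\cite{Sch}. Modify the \F{B\oB L\oL} formula of Lemma~\ref{l:net}, in which $U$ abbreviates $[B]\bot$, as follows:
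\begin{itemize}
\item replace~\eqref{n1} by $\di L(U\wedge\spi\wedge\pi_{q_f})$;
\item in~\eqref{n2}, replace $[L](U\wedge\spi\to\cdots)$ by $G(U\wedge\spi\wedge\di{\oL}\top\to\cdots)$;
\item add $G(U\wedge[\oL]\bot\to\neg\pi_p)$ for each $p\ne q_0$.
\end{itemize}
On the path to the interval carrying $\pi_{q_f}$, every node of depth at least 3 now fires a transition. The only initial tokens lie on $q_0$, and the first transition empties that place. The earlier argument gives a firing sequence that marks $q_f$. Conversely, such a sequence gives a finite model: use side paths of two nodes, and end the main path two nodes after the last transition.
\end{proof}

\end{document}
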